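# A Classification of Regular Disclosure Rules for Stochastic First-Price Auctions with Unknown Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder takes part in $T$ first-price auctions and sees an item's value only when it wins. The pairs of values and competing bids are i.i.d., with arbitrary correlation and no smoothness, and competing bids lie in a fixed interval bounded away from $0$ and $1$. A *disclosure rule* is a closed set of pairs $(b,x)$: after bidding $b$, the bidder is told whether $x$ would have won. We determine the minimax regret, up to logarithmic factors, of every *regular* rule, that is, every rule bounded by finitely many monotone curves. It is $\sqrt T$, $T^{3/5}$, $T^{2/3}$ or $T$, according to which of three graph parameters are finite. Without regularity, the regret is still either linear or $\tilde O(T^{2/3})$, and we characterize the two cases. For arbitrary memoryless signals about the competing bid, the regret is either linear or polynomially sublinear, and exponents arbitrarily close to $1$ occur.

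## 1 Introduction

An advertising exchange that runs first-price auctions must decide what to tell the bidders afterwards. It can publish the winning bid, send the winner the runner-up's bid, report near misses, round the numbers, or reserve the details for high bidders. This choice matters greatly to an advertiser who learns what an impression is worth only after buying it. Such an advertiser faces the following problem.

> **Bidding protocol.** For $t=1,\dots,T$:
> 1. A valuation $V_t$ and a highest competing bid $M_t$ are drawn and kept hidden.
> 2. The learner bids $B_t$ and earns $(V_t-B_t)\,\mathbb I\{M_t\le B_t\}$.
> 3. The learner sees whether it won, sees $V_t$ if it did, and receives a report on $M_t$.

Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi [2024] solved this problem for three kinds of report. In general i.i.d. environments, the minimax regret is of order $\sqrt T$ if $M_t$ is always disclosed, $T^{2/3}$ if only the winning bid is disclosed, and $T$ if nothing is. They observe that the same three rates govern finite partial monitoring and feedback graphs, although continuous games allow many others. They ask for a comparable theory of economic games with partial feedback.

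We give such a theory for the platform's choice of report. We work in the general i.i.d. environment, the only one of their four environments in which all three rates occur.

### 1.1 Overview of Our Results

A disclosure rule assigns to each bid $b$ a price list $G_b$ containing $b$, and the learner is told which prices on the list would have won. Equivalently, it receives the minimum bid to win, rounded up to the list. The part $W_b=G_b\cap[0,b]$ is the *winner's list*. Three parameters matter:

- $\alpha$ is the largest number of possible competing bids of which none is on the winner's list of another.
- $\delta$ is the least number of winner's lists that cover all possible competing bids.
- $\gamma$ is the least number of lists that cover them.

They always satisfy $\gamma\le\delta\le\alpha$.

| Regular rule | Minimax regret | Examples |
|---|---|---|
| $\alpha<\infty$ | $\tilde\Theta(\sqrt T)$ | $M_t$ is always disclosed; a winner is told $M_t$ if its margin is below $0.1$ |
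| $\delta<\infty=\alpha$ | $\tilde\Theta(T^{3/5})$ | a winner is told $M_t$ if it bid at least $0.9$ |
| $\gamma<\infty=\delta$ | $\tilde\Theta(T^{2/3})$ | the winning bid is public; a loser is told $M_t$ if it missed by at most $0.1$ |
| $\gamma=\infty$ | $\Theta(T)$ | nothing is disclosed; $M_t$ is rounded up to a cent |

*Table 1: The classification of Theorem 1.*

Our results cover three levels of generality.

- **Regular rules** fall into the four classes of Table 1 (Theorem 1). Thus the analogy with finite games fails, by exactly one rate.
- **General rules** have regret that is linear or $\tilde O(T^{2/3})$. The second case holds exactly when a competitor who always bids the same amount can be matched in bounded time (Theorem 2). Rates outside Table 1 do occur (Proposition 5).
- **Arbitrary signals**, which may be noisy or non-monotone, give regret that is linear or $O(T^{1-c})$ for some $c>0$. We again characterize the two cases (Theorem 3). No single $c$ works for all signals (Theorem 4).

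Table 1 also separates the platform's two audiences. The rates $\sqrt T$ and $T^{3/5}$ depend only on what the winner is told, so they never require publishing the platform's revenue. What losers are told only decides between $T^{2/3}$ and $T$.

The theorems assume competing bids in $[\rho,1-\rho]$ with $\rho>0$. Our upper bounds also hold for $\rho=0$, and a lower bound for some $\rho>0$ is also one for $\rho=0$. Hence all the examples in Table 1 have the stated rates in the original model on $[0,1]$.

### 1.2 Technical Challenges

**The fourth rate.** After discretization, the example in the second row of Table 1 is a bandit problem with costly revealing actions, which suggests regret $T^{2/3}$. However, two nearby bids win nearly the same auctions, so the difference of their utilities has small variance. Comparing nearby bids through the revealing actions, and distant bids by playing them, gives $T^{3/5}$.

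**Lower bounds.** For the same reason, a large independent set is not by itself a hard instance. The learner can bid between its points, and a list that merely separates two of them reduces variance. We use Ramsey's theorem to find a range of prices in which neither helps.

**Searching with fresh samples.** Under a general rule, finding a good bid may take an adaptive search, while every report concerns a new competing bid. We run the search on intervals, and advance it only where both the estimated probability and the optimistic utility are large.

### 1.3 Related Work

**Auctions with unknown valuations.** The closest work is Cesa-Bianchi et al. [2024]. We take from it the model, the sample-based grids, and the "needle in a haystack" instance. Weed et al. [2016], Feng et al. [2018] and Achddou et al. [2021] each study particular feedback models. Wen et al. [2025] treat full and win/loss feedback in a contextual model with bounded densities. Foscari et al. [2026] study reports distorted by shill bids, and Bergemann and Hörner [2018] study the effect of disclosure on equilibria. None of these papers classifies the regret over a general family of disclosure rules.

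**Classification theorems.** Feedback graphs were introduced by Mannor and Shamir [2011]. Alon et al. [2015] classified the finite ones through independence and domination numbers, and Bartók et al. [2014] classified finite partial monitoring. Lattimore [2022] showed that infinite outcome spaces allow a continuum of rates. Hanneke and Wang [2026] characterize learnability for adversarial noisy bandits, where the learner sees only a noisy reward.

**Techniques.** Our $T^{3/5}$ algorithm is a two-scale form of chaining, which Cesa-Bianchi et al. [2017] used under partial feedback. Section 4 adapts zooming [Kleinberg et al., 2019; Bubeck et al., 2011] to an unknown metric. The upper bound of Theorem 3 is in the spirit of the reduction from agnostic to realizable learning of Hopkins et al. [2022]. Theorem 4 uses the secret sharing scheme of Shamir [1979].

## 2 The Learning Model

**The environment.** Fix $\rho\in[0,1/2)$ and let $J=[\rho,1-\rho]$. The pairs $(V_t,M_t)$ are i.i.d. copies of $(V,M)$, which has an arbitrary law on $[0,1]\times J$. Bids lie in $[0,1]$. Let
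$$u(b)=\mathbb E\big[(V-b)\,\mathbb I\{M\le b\}\big],\qquad F(b)=\mathbb P[M\le b].$$
The regret of an algorithm is $T\sup_b u(b)-\mathbb E\sum_t u(B_t)$. The minimax regret $R_T$ is the infimum over algorithms of the supremum over laws. We take $T\ge2$ and stop every procedure at round $T$. Asymptotic notation may hide constants depending on $\rho$ and the rule, and a tilde hides logarithms of $T$.

The supremum of $u$ can be taken over $\{0\}\cup J$. For $x\le y$, define the *width* $d(x,y)=F(y)-F(x)+y-x$. Since
$$u(y)-u(x)=\mathbb E\big[(V-y)\,\mathbb I\{x<M\le y\}\big]-(y-x)F(x),$$
we have
$$|u(y)-u(x)|\le d(x,y),\qquad u(y)\le u(x)+F(y)-F(x).\tag{1}$$
We sometimes write $M_t=F^{-1}(U_t)$ with $U_t$ uniform on $(0,1)$, so that $M_t\le b$ exactly when $U_t\le F(b)$.

**The feedback.**

**Definition 1.** A *rule* is a closed set $G\subseteq[0,1]^2$ containing the diagonal. Its lists are $G_b=\{x:(b,x)\in G\}$. After bidding $b$, the learner observes $\mathbb I\{M_t\le x\}$ for every $x\in G_b$, and observes $V_t$ if it wins.

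The rule is *regular* if $G_b=\bigcup_{i=1}^r[\ell_i(b),h_i(b)]$ for all $b$, and $[0,1]$ splits into finitely many intervals on each of which all $\ell_i,h_i$ are monotone. Intervals may be empty or single points.

Every semialgebraic rule is regular, by cell decomposition. The learner knows the rule. From its feedback it can compute
$$M_t^+=\min\big(\{x\in G_b:x\ge M_t\}\cup\{1\}\big),\qquad M_t^-=\sup\big(\{x\in G_b:x<M_t\}\cup\{0\}\big).$$
It can also compute the realized utility of every $x\in W_b=G_b\cap[0,b]$, because $b$ wins whenever $x$ does.

**The parameters.** A set $S\subseteq J$ is *independent* if $x\notin G_b$ whenever $x<b$ are in $S$. Let $\alpha$ be the supremum of the sizes of finite independent sets. Let $\delta$ be the least number of sets $W_b$ that cover $J$, and $\gamma$ the least number of sets $G_b$ that cover $J$.

The *search number* $\lambda$ is the least $k$ for which some randomized strategy has the following property. For every $m\in J$, if $M_t=m$ in all rounds, then with probability at least $1/2$ one of its first $k$ bids equals $m$. The strategy sees no valuations. All four parameters may be infinite.

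**Lemma 1.** *Every rule satisfies $\lambda\le\gamma+1$ and $\gamma\le\delta\le\alpha$.*

*Proof.* Against a constant $m$, post $\gamma$ bids whose lists cover $J$. The smallest $M_t^+$ then equals $m$. The inequality $\gamma\le\delta$ is immediate.

Suppose $\alpha<\infty$ and let $S\subseteq J$ be finite. Repeatedly choose the largest point of $S$ that is not on the winner's list of an earlier choice. The chosen points are independent, so $\alpha$ winner's lists cover $S$. For each $x\in J$, the tuples $(b_1,\dots,b_\alpha)$ with $x\in\bigcup_iW_{b_i}$ form a closed subset of $[0,1]^\alpha$. These sets have the finite intersection property, so one tuple covers $J$. ∎

**Two known algorithms.** For $K$ arms with i.i.d. rewards in $[-1,1]$, MOSS has regret $O(\sqrt{KT})$ [Audibert and Bubeck, 2009]. On a $K$-vertex feedback graph with all self-loops and independence number $a$, Exp3.G has regret $O(\sqrt{aT}\ln(KT))$ [Alon et al., 2015, Theorem 2].

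## 3 Regular Rules

In this section we prove the classification. Sections 3.1 and 3.2 give the upper bounds, which do not use regularity. Sections 3.3 and 3.4 give the matching lower bounds.

**Theorem 1.** *Let $\rho>0$ and let the rule be regular. Then*
$$R_T=\begin{cases}\tilde\Theta(\sqrt T)&\text{if }\alpha<\infty,\\ \tilde\Theta(T^{3/5})&\text{if }\delta<\infty=\alpha,\\ \tilde\Theta(T^{2/3})&\text{if }\gamma<\infty=\delta,\\ \Theta(T)&\text{if }\gamma=\infty.\end{cases}$$

### 3.1 The $\sqrt T$ and $T^{2/3}$ Upper Bounds

An *$\varepsilon$-net* is a finite set $X$ with $\{0,\rho\}\subseteq X\subseteq\{0\}\cup J$ such that $d(x,b)\le\varepsilon$ for every $b\in J$, where $x=\max(X\cap[0,b])$. We call $x$ the *predecessor* of $b$. By (1), an $\varepsilon$-net contains an $\varepsilon$-optimal bid.

**Lemma 2.** *Let $\gamma<\infty$ and $1/T\le\varepsilon\le1$. In $\tilde O(1/\varepsilon)$ rounds, the learner can build a set of size $\tilde O(1/\varepsilon)$ that is an $\varepsilon$-net with probability at least $1-1/T$.*

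*Proof.* Cycle $\lceil(5/\varepsilon)\ln(5T/\varepsilon)\rceil$ times through $\gamma$ bids whose lists cover $J$. Let $X$ consist of $0$, a grid of $J$ with mesh at most $\varepsilon/2$ that includes its endpoints, and all the $M_t^+$ that lie in $J$.

Divide $(0,1)$ into $\lceil4/\varepsilon\rceil$ equal intervals, and let $Q$ be one of them. Consider the event that $U_t\in Q$ and $M_t\in G_{B_t}$, in which case $M_t^+=M_t$. Over one cycle, the probabilities of this event sum to at least $|Q|\ge\varepsilon/5$. So with probability at least $1-1/T$, the set $X$ meets $F^{-1}(Q)$ for every $Q$.

If $F(b)-F(x)>\varepsilon/2$, then $(F(x),F(b)]$ contains some $Q$, and $X$ meets $(x,b]$. This is impossible when $x$ is the predecessor of $b$. The grid gives $b-x\le\varepsilon/2$. ∎

**Proposition 1.** *If $\gamma<\infty$, then $R_T=\tilde O(T^{2/3})$. If $\alpha<\infty$, then $R_T=\tilde O(\sqrt T)$.*

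*Proof.* For the first bound, run MOSS on a $T^{-1/3}$-net. For the second, build a $T^{-1/2}$-net and draw an edge from $b$ to $x$ when $x\in W_b$. This feedback graph has all self-loops and independence number at most $\alpha+1$. Run Exp3.G on it. ∎

### 3.2 A $T^{3/5}$ Upper Bound

Suppose that $W_{\beta_1},\dots,W_{\beta_\delta}$ cover $J$.

> **Local Champions**
> 1. Build a $T^{-2/5}$-net $X$ and a $T^{-1/5}$-net $Y$.
> 2. Put two points of $X\cap J$ in the same class if they have the same predecessor in $Y$, and the first list $W_{\beta_i}$ containing them is the same.
> 3. Post each $\beta_i$ for $N=\lceil T^{3/5}\rceil$ rounds. The *champion* of a class is its member with the highest average utility over the rounds of the corresponding $\beta_i$.
> 4. Run MOSS on the champions and the bid $0$.

**Proposition 2.** *If $\delta<\infty$, then $R_T=\tilde O(T^{3/5})$.*

*Proof.* Assume that $X$ and $Y$ are nets. Let $x<y$ be in the same class, and let $D$ be the difference of their realized utilities in one round. Then $|D|\le1$ and
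$$\mathbb E[D^2]\le\mathbb P[x<M\le y]+(y-x)^2\le d(x,y)\le T^{-1/5}.$$
By Bernstein's inequality and a union bound, with probability at least $1-1/T$ all such differences are estimated to within
$$\tilde O\Big(\sqrt{T^{-1/5}/N}+1/N\Big)=\tilde O(T^{-2/5}).$$
Hence one of the $\tilde O(T^{1/5})$ arms in step 4 is $\tilde O(T^{-2/5})$-optimal. The exploration, this approximation, and MOSS each contribute $\tilde O(T^{3/5})$ to the regret. ∎

### 3.3 The $T^{3/5}$ and $T^{2/3}$ Lower Bounds

Both bounds come from one construction. Call a chain $z_0<\dots<z_m$ in $J$ *opaque* if
$$G_b\cap[z_0,z_{j-1})=\varnothing\qquad\text{whenever }1\le j<m\text{ and }b\in[z_j,z_{j+1}).$$
Such a bid cannot distinguish the competing bids $z_0,\dots,z_{j-1}$.

When $m=2n^2+1$, divide $z_1,\dots,z_{m-1}$ into $n$ *groups* of $2n$ consecutive points. A bid $b$ *cuts* a group with first point $z$ and last point $z'$ if $W_b$ meets $[z,z')$.

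**Lemma 3.** *Let $\rho>0$, $2\le n\le2T^{1/3}$ and $s\ge1$. Suppose a rule has opaque chains of $2n^2+2$ points and arbitrarily small diameter, in which every bid cuts at most $s$ groups. Then*
$$R_T\ge\min\Big\{\frac{\rho\sqrt{nT}}{256},\ \frac{T}{4sn}\Big\}.$$

*Proof.* Let $\Delta=(\rho/32)\sqrt{n/T}$, so that $4n\Delta\le\rho/2$. Take a chain of diameter at most $\Delta/2$.

*The instances.* The law $\mu$ of $M$ gives mass $1/4$ to each of $z_0$ and $z_m$, and mass $1/(4n^2)$ to every other point. Given $M=z$, the valuation is Bernoulli with mean $z_0+\theta(z)$.

Under $\mathbb P^0$, let $\theta(z_0)=\rho/2$, $\theta(z_m)=-\rho/2$, and $\theta=0$ elsewhere. Under $\mathbb P^i$, for $1\le i\le n$, change $\theta$ to $4n\Delta$ on the first half of group $i$ and to $-4n\Delta$ on its second half. All means lie in $[\rho/2,1-\rho/2]$, and
$$u(b)=\sum_{z\le b}\mu(z)\theta(z)-(b-z_0)F(b).$$

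Fix an algorithm with worst-case regret $R$, and assume $R\le T/(4sn)$. Call a bid *outer* if it is not in $[z_0,z_m)$. Outer bids have $u\le0$, while $u(z_0)=\rho/8$. So under $\mathbb P^0$ the expected number of outer bids is at most $8R/\rho$.

Let $I_i$ be the union of the intervals $[z_j,z_{j+1})$ with $z_j$ in group $i$. Under $\mathbb P^i$ we have $\sup u\ge\rho/8+\Delta/2$, while $u\le\rho/8$ outside $I_i$.

*The information in one round.* Let $\nu_i(z)$ be the change in $\mu(z)\theta(z)$ from $\mathbb P^0$ to $\mathbb P^i$. It equals $\pm\Delta/n$ on group $i$ and $0$ elsewhere.

The list of a bid $b$ partitions the chain into cells. The cell of $M$ has the same law in all instances. On a cell $C$ that is won, the two means of $V$ differ by $\nu_i(C)/\mu(C)$. For Bernoulli laws, $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. So the divergence between the feedback laws under $\mathbb P^0$ and $\mathbb P^i$ is at most $(4/\rho)\chi_i(b)$, where
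$$\chi_i(b)=\sum_{C\text{ won}}\frac{\nu_i(C)^2}{\mu(C)}.$$
By Cauchy–Schwarz, refining the cells can only increase this sum. There are two cases.

- Let $b\in[z_j,z_{j+1})$. The cells that are won are no finer than $\{z_0,\dots,z_{j-1}\}$ and $\{z_j\}$. Thus $\chi_i(b)=0$ unless $b\in I_i$, and in that case $\chi_i(b)\le4\Delta^2+4n^2(\Delta/n)^2=8\Delta^2$.
- Let $b$ be outer. It wins all the points or none. Thus $\chi_i(b)=0$ unless $b$ cuts group $i$, and in that case $\chi_i(b)\le\sum_z\nu_i(z)^2/\mu(z)=8n\Delta^2$.

*Conclusion.* By the chain rule, the divergences between the laws of the whole transcript satisfy
$$\frac1n\sum_{i=1}^n\mathrm{KL}(\mathbb P^0,\mathbb P^i)\le\frac4\rho\Big(\frac{8\Delta^2T}{n}+8s\Delta^2\cdot\frac{8R}{\rho}\Big)=\frac\rho{32}+\frac{snR}{4T}\le\frac18.$$
Let $N_i$ count the bids in $I_i$. The inequalities of Pinsker and Jensen give $\frac1n\sum_i\mathbb E^i[N_i]\le T/n+T/4\le3T/4$. Therefore $R\ge(\Delta/2)(T/4)=\rho\sqrt{nT}/256$. ∎

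The next two lemmas produce the chains.

**Lemma 4.** *Let the rule be regular, $m\ge2$ and $\eta>0$. Let $S\subseteq J$ be a finite set such that no interval $[\ell_i(y),h_i(y)]$ with $y\in S$ contains two points of $S$ below $y$. If $S$ is large enough, it contains an opaque chain of $m+1$ points and diameter at most $\eta$.*

*Proof.* Pass to a large subset of $S$ inside an interval of length at most $\eta$ on which all $\ell_i,h_i$ are monotone. Color each pair $y<y'$ by the set of those functions $f$ among the $\ell_i,h_i$ for which $f(y')<y$. Ramsey's theorem gives a monochromatic set $z_0<\dots<z_m$.

Each $f$ is now either *low*, with $f(z_j)<z_0$ for all $j\ge1$, or *high*, with $f(z_j)\ge z_{j-1}$ for all $j\ge1$. Let $b\in[z_j,z_{j+1})$ with $j\ge1$. By monotonicity, $f(b)<z_0$ if $f$ is low, and $f(b)\ge z_{j-1}$ if $f$ is high.

So $[\ell_i(b),h_i(b)]$ can meet $[z_0,z_{j-1})$ only if $\ell_i$ is low and $h_i$ is high. But then $[\ell_i(z_2),h_i(z_2)]$ contains $z_0$ and $z_1$, contrary to the hypothesis. ∎

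**Lemma 5.** *Let $H\subseteq[0,1]^2$ be closed, and suppose that no finite family of its sections $H_b$ covers $J$. Then there are arbitrarily large finite sets $S\subseteq J$ such that no section contains an interval joining two points of $S$.*

*Proof.* If every point of $J$ had, on each available side, a closed one-sided neighborhood inside some section, compactness would give a finite cover. So there are a point $x$ and a side, say the right, such that no section contains $[x,y]$ for any $y>x$ in $J$.

Given such a $y$, there is $y'\in(x,y)$ such that no section contains $[y',y]$. Otherwise, take sections $H_{b_k}\supseteq[y_k,y]$ with $y_k\downarrow x$. A limit point $b$ of the $b_k$ would satisfy $H_b\supseteq[x,y]$, since $H$ is closed. Iterating the step from $y$ to $y'$ gives $S$. ∎

**Proposition 3.** *Let $\rho>0$ and let the rule be regular. If $\alpha=\infty$, then $R_T=\Omega(T^{3/5})$. If $\delta=\infty$, then $R_T=\Omega(T^{2/3})$.*

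*Proof.* Independent sets satisfy the hypothesis of Lemma 4. So if $\alpha=\infty$, we can apply Lemma 3 with $s=n=\lceil T^{1/5}\rceil$.

If $\delta=\infty$, apply Lemma 5 to $H=\{(b,x)\in G:x\le b\}$. The resulting sets $S$ also satisfy the hypothesis of Lemma 4. Each of the $r$ intervals that make up $W_b$ contains at most one point of $S$, so it cuts at most one group of a chain in $S$. Apply Lemma 3 with $s=r$ and $n=\lceil T^{1/3}\rceil$. ∎

### 3.4 The Linear Lower Bound

**Proposition 4.** *For $\rho>0$ and any rule, $R_T\ge\rho T/4$ whenever $T+2<\lambda$.*

*Proof.* Suppose an algorithm $\mathcal A$ has regret below $\rho T/4$ on every instance. Fix $m\in[\rho,1-\rho)$ and a small $\eta>0$. Let $(V,M)$ be $(1,m)$ or $(0,m+\eta)$ with equal probability.

The best bid is $m$, with utility $(1-m)/2$. Bids below $m$ earn $0$, and bids of at least $m+\eta$ earn at most $1/2-m$. So every bid outside $[m,m+\eta)$ loses at least $\rho/2$. With probability at least $1/2$, therefore, $\mathcal A$ posts a bid in $[m,m+\eta)$, and in particular a bid whose list meets this interval.

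Now run $\mathcal A$ against the constant competing bid $m$, with fair coins as valuations. The two runs can be coupled to agree until a list meets $[m,m+\eta)$. This event therefore has probability at least $1/2$ in the second run too. Let $\eta\downarrow0$. Since lists are closed, with probability at least $1/2$ some list contains $m$, and then $\min_tM_t^+=m$.

Follow the simulated run by the two bids $\min_tM_t^+$ and $1-\rho$. This strategy shows that $\lambda\le T+2$. ∎

*Proof of Theorem 1.* Every rule has $R_T=\Omega(\sqrt T)$. Indeed, let $M=1/2$ and let $V$ be Bernoulli with mean $1/2\pm\varepsilon$, where $\varepsilon=1/(8\sqrt T)$. Losing bids cost $\varepsilon$ in the first instance, and winning bids cost at least $\varepsilon$ in the second. By Pinsker's inequality, the two transcripts are within total variation $1/2$.

In view of Propositions 1–4, it remains to show that $\gamma=\infty$ implies $\lambda=\infty$. Lemma 5 with $H=G$ gives arbitrarily large sets $S$ of which each list contains at most $r$ points.

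Fix a $k$-round strategy and its coins. As long as no list has contained the constant competing bid $m$, each report is determined by which of the at most $r+1$ components of $[0,1]\setminus G_b$ contains $m$. At most $k(r+1)^k$ bids can follow such histories, and their lists contain at most $rk(r+1)^k$ points of $S$. The strategy fails on every other $m\in S$. For $m$ uniform on a large $S$, its success probability is below $1/2$. ∎

## 4 General Rules

We now drop regularity. The parameter $\gamma$ no longer decides learnability. For example, let $x\in G_b$ when $x-b$ lies, modulo $1$, in a fixed Cantor set of positive measure containing $0$. The lists are nowhere dense, so $\gamma=\infty$. Yet a uniformly random bid has any given $m$ on its list with constant probability, so $\lambda<\infty$.

### 4.1 The Gap Between $T^{2/3}$ and $T$

**Theorem 2.** *Let $\rho>0$ and consider any rule. If $\lambda=\infty$, then $R_T\ge\rho T/4$ for all $T$. If $\lambda<\infty$, then for an absolute constant $C$,*
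$$R_T\le C\lambda^{1/3}T^{2/3}\ln T.$$

The first statement is Proposition 4. For the second, set
$$L=\lceil\log_2T\rceil,\quad k=\lambda L,\quad\varepsilon=L(\lambda/T)^{1/3},\quad N=\lceil2L/\varepsilon\rceil,\quad c(n)=\sqrt{6L/n}.$$
We may assume $\varepsilon\le1$, since otherwise the bound is trivial. Concatenate $L$ independent copies of the search strategy and draw their coins in advance. This gives a deterministic $k$-round strategy $\sigma$.

The algorithm maintains a partition of $[0,1)$ into *pieces* $[x,y)$, each of them *live* or *final*. A live piece has a depth $j<k$, and $\sigma$ receives the same first $j$ reports against every constant $m\in(x,y)$. The piece therefore determines the next bid $\beta$ of $\sigma$.

For a piece selected $n$ times, $\hat u$ is the average utility of its $n$ bids at $x$. If the piece is live, $\hat d$ is $y-x$, plus the win frequency of its bids at $y$, minus that of its bids at $x$.

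> **Search and Zoom.** Start with the live piece $[0,1)$ of depth $0$, and repeat:
> 1. Select a piece $[x,y)$ with the largest *index* $\hat u+3c(n)$. The index is infinite if $n=0$.
> 2. Bid $x$. If the piece is live, also bid $y$. Update its statistics.
> 3. If the piece is live and $\hat d\ge\varepsilon+c(n)$, *split* it. Bid $\beta$ for $N$ rounds, and cut the piece at those of the numbers $\beta,M_t^-,M_t^+$ that lie in $(x,y)$. A new piece starts with $n=0$. It is live, with depth $j+1$, if $j+1<k$ and its interior misses $G_\beta$. Otherwise it is final.

An open interval that misses $G_\beta$ produces a single report at $\beta$. So step 3 preserves the defining property of live pieces.

*Proof of Theorem 2.* Fix a comparator $b^\star\in\{0\}\cup J$. We may assume $b^\star<1$, as $u(1)\le0\le u(0)$. Let $\mathcal E$ be the event that the following hold.

- (a) If $b^\star\in J$, then $\sigma$ bids $b^\star$ against the constant competing bid $b^\star$.
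- (b) In every completed split, each interval $(x,b^\star]$ of probability greater than $\varepsilon$ contains a sample $M_t$.
- (c) Whenever $n\ge1$, we have $|\hat u-u(x)|\le c(n)$ and, for live pieces, $|\hat d-d(x,y)|\le c(n)$.

Condition (a) fails with probability at most $2^{-L}$. For (b), one sample with $U_t\in(F(b^\star)-\varepsilon,F(b^\star)]$ suffices in each split, so (b) fails with probability at most $T(1-\varepsilon)^N\le1/T$. For (c), apply Hoeffding's inequality to at most $T$ selected pieces and $T$ values of $n$. Altogether $\mathbb P[\mathcal E]\ge1-6/T$. We work on $\mathcal E$.

*Some index is always at least $u(b^\star)-\varepsilon$.* Let $[x,y)$ be the piece containing $b^\star$, and assume $n\ge1$. A live piece that has not been split satisfies
$$d(x,y)\le\varepsilon+2c(n).\tag{2}$$
So the claim follows from (1) and (c) if the piece is live. It also holds if $b^\star=x$.

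Suppose the piece is final and $b^\star\in(x,y)$. Then $b^\star$ is interior to all its ancestors. The bids $\beta$ used to split them are the bids of $\sigma$ against $b^\star$, and none equals $b^\star$. By (a), there are fewer than $k$ of them. So the piece became final because $(x,y)$ contains a point $z\in G_\beta$.

If a sample $M_t$ of that split had fallen in $(x,y)$, then $M_t^-$ or $M_t^+$ would lie between $M_t$ and $z$, and the piece would have been cut there. So no sample did, and (b) gives $F(b^\star)-F(x)\le\varepsilon$. The claim follows from (1) and (c).

*The cost of the selections.* A selected piece with $n\ge1$ thus has $u(x)\ge u(b^\star)-\varepsilon-4c(n)$. If it is live, (1) and (2) also give $u(y)\ge u(b^\star)-2\varepsilon-6c(n)$. The first selection of a piece costs at most $4$. Let $K$ be the number of pieces ever created. By Cauchy–Schwarz, the selections cost
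$$O\big(\varepsilon T+\sqrt{LKT}\big).$$

*The cost of the splits.* A piece that is split has width at least $\varepsilon$. Live pieces of equal depth are disjoint, so their widths sum to at most $2$. Hence there are at most $2k/\varepsilon$ splits, and they cost $O(kN/\varepsilon)$.

*The number of pieces.* In a split of $[x,y)$, a sample outside $(x,y)$ can cause a cut only at the least or the greatest point of $G_\beta\cap(x,y)$. So a split with $s$ samples inside $(x,y)$ creates at most $4+2s$ pieces. The probabilities of all split pieces sum to at most $k$, whether or not $\mathcal E$ holds. The expected total of the numbers $s$ is therefore at most $kN$, and
$$\mathbb E[K\,\mathbb I_{\mathcal E}]\le1+8k/\varepsilon+2kN=O(kN).$$

By Jensen's inequality, the regret is $O\big(\varepsilon T+kN/\varepsilon+\sqrt{LkNT}\big)$. Since $kN=O(\lambda L^2/\varepsilon)$ and $\varepsilon^3T=\lambda L^3$, this is $O(\varepsilon T)$. All constants in this proof are absolute. ∎

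The proof only needs $\sigma$ to find $b^\star$. So if competing bids are known to lie on a grid of $D\ge2$ prices, binary search gives regret $O((\ln D)^{1/3}T^{2/3}\ln T)$ with no disclosure at all.

### 4.2 An Irregular Rule Between $T^{3/5}$ and $T^{2/3}$

The next example shows that Theorem 1 needs regularity even when the winning bid is public.

**Proposition 5.** *For $\rho>0$, some rule has $R_T=\Omega(T^{5/8})$ and $R_T=\tilde O(T^{13/20})$.*

*Proof.* Let $\psi:J\to[0,1]^2$ be Hilbert's curve, so that the image of every subinterval contains a square. Call a planar set *monotone* if it is a chain in the coordinatewise order, possibly after reflecting one coordinate.

Pairs of nonempty closed monotone subsets of the square form a compact space in the Hausdorff metric. This space is therefore the image of a Cantor set $P\subset(1-\rho,1)$ under a continuous map $b\mapsto(C_b,C_b')$. Let $G_b=[b,1]\cup\psi^{-1}(C_b\cup C_b')$ for $b\in P$, and $G_b=[b,1]$ otherwise. Then $G$ is closed and $\gamma=1$.

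*Lower bound.* Every chain in $J$ is opaque. Let $n$ be a perfect square of order $T^{1/4}$. Any short interval contains $n$ points that $\psi$ maps onto an axis-parallel $\sqrt n\times\sqrt n$ grid. Place one group very close to each of them. A monotone set meets at most $2\sqrt n$ of the small squares around the grid points. So Lemma 3 applies with $s=4\sqrt n$ and gives $\Omega(T^{5/8})$.

*Upper bound.* Build a $T^{-7/20}$-net $X$ and a $T^{-3/10}$-net $Y$. By repeated use of the Erdős–Szekeres theorem, any $K$ points of the plane are covered by $O(\sqrt K)$ monotone sets. Partition $Y\cap J$ into $\tilde O(T^{3/20})$ parts with monotone images. For each part, cover in the same way the points of $X\cap J$ whose predecessor is in that part.

By Cauchy–Schwarz, this uses $\tilde O\big(\sqrt{T^{3/20}T^{7/20}}\big)=\tilde O(T^{1/4})$ pairs of monotone sets. Each $x\in X\cap J$ lies, together with its predecessor $y$, on the winner's list of one of the corresponding bids.

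Post each of these bids $\lceil T^{2/5}\rceil$ times. As in Proposition 2, every difference $u(x)-u(y)$ is estimated to within $\tilde O(T^{-7/20})$. Keep the empirically best $x$ for each $y$, and run MOSS on these bids and $0$. The exploration, the approximation, and MOSS each cost $\tilde O(T^{13/20})$. ∎

## 5 Arbitrary Signals

A *signal* is a Markov kernel, known to the learner, from $(B_t,M_t)$ to a standard Borel space. In each round the learner receives a fresh draw from it, sees whether it won, and sees $V_t$ if it did. Rules, noisy reports and hashed reports are all signals.

### 5.1 Linear or Polynomial Regret

A bid $x$ is *interior* if $0<F(x)<1$. A signal is *$k$-splitting* if there are $p>0$ and a $k$-round strategy, which sees no valuations, with the following property. Whenever some bid wins with probability exactly $1/2$, the strategy outputs an interior bid with probability at least $p$.

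**Theorem 3.** *Let $\rho>0$. If a signal is $k$-splitting for some $k\ge1$, then $R_T=\tilde O(T^{1-1/(k+2)})$. Otherwise $R_T\ge\rho T/4$ for all $T$.*

*Proof.* Suppose an algorithm has regret below $\rho T/4$ on every instance, for a single horizon $T$. Take any law of $M$ with $F(x)=1/2$, and let $V=\mathbb I\{M\le x\}$. As in Proposition 4, every bid that is not interior loses at least $\rho/2$ against $x$. So a uniformly chosen bid of the algorithm is interior with probability at least $1/2$.

Now feed the algorithm fair coins in place of the valuations. Independently of the competing bids and all other randomness, the coins are all correct with probability $2^{-T}$. Hence the signal is $T$-splitting with $p=2^{-T-1}$.

Conversely, suppose it is $k$-splitting. Let $\varepsilon=T^{-1/(k+2)}$ and run the strategy $n=\lceil(\ln T)/(p\varepsilon^k)\rceil$ times. Take as candidates its outputs and a grid of $[0,1]$ with mesh at most $\varepsilon$.

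Fix a comparator $b$. If $F(b)<\varepsilon$ or $F(b)>1-\varepsilon$, a neighboring grid point is within width $2\varepsilon$ of $b$. Otherwise, with probability $(2\varepsilon)^k$, all the $U_t$ of one run lie in $(F(b)-\varepsilon,F(b)+\varepsilon)$. Given this event, the competing bids of the run are i.i.d. from a law under which $b$ wins with probability $1/2$. An interior bid $x$ for that law satisfies $|F(x)-F(b)|<\varepsilon$.

Some run outputs such an $x$ with probability at least $1-1/T$. Then $x$, or a grid point between $x$ and $b$, is within width $2\varepsilon$ of $b$. Running MOSS on the candidates gives regret
$$O\Big(kn+\varepsilon T+\sqrt{(n+1/\varepsilon)T}\Big)=\tilde O\big(T^{1-1/(k+2)}\big).\qquad∎$$

### 5.2 Exponents Close to One

The gap in Theorem 2 depends on reports respecting the order of prices.

**Theorem 4.** *For $\rho>0$ and every $k\ge2$, some deterministic signal has $R_T=\Omega(T^{1-1/k})$ and $R_T=\tilde O(T^{1-1/(k+6)})$.*

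The signal locks the digits of $M$ with keys that are handed out in $k$ shares. Shares obtained in different auctions are hard to match with each other.

*Proof.* Partition $J$ into $J_0=\{\rho\}$ and left-open, right-closed intervals $J_1,J_2,\dots$ For each $g\ge1$, fix a prime $q\ge2g^2+k$. Divide $J_g$ into equal left-open, right-closed *leaves*. Label them, in lexicographic order, by the strings $(p_1,\dots,p_g)$ of polynomials of degree less than $g$ over $\mathbb F_q$. A *node* of depth $\ell$ is the union of the leaves with a given prefix of length $\ell$. The *key* of a polynomial $p$ is $(p(1),\dots,p(k))$.

Encode the following countably many questions by distinct bids in $(0,\rho)$. These bids always lose.

- $\mathsf{index}$ returns the $g$ with $M\in J_g$.
- $\mathsf{hash}(g,s)$, for $s\in\mathbb F_q\setminus\{1,\dots,k\}$, returns $(p_1(s),\dots,p_g(s))$.
- $\mathsf{share}(g,\ell,j)$, for $1\le\ell\le g$ and $1\le j\le k$, returns $p_\ell(j)$.
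- $\mathsf{open}(g,\ell,c)$, for $0\le\ell\le g$, succeeds if $\ell=0$ or $c$ is the key of $p_\ell$. It then returns $(p_1,\dots,p_{\ell+1})$ if $\ell<g$, and $M$ if $\ell=g$.

Here $(p_1,\dots,p_g)$ labels the leaf of $M$. A question with $M\notin J_g$, a failed $\mathsf{open}$, and every other bid return $\bot$.

*Upper bound.* By Theorem 3, it suffices to show that the signal is $(k+4)$-splitting. Suppose $F(x)=1/2$. Note that any $J_g$ or node with probability strictly between $0$ and $1$ has an interior endpoint.

Ask $\mathsf{index}$. If the law is not concentrated on the returned $J_g$, then almost surely an endpoint of $J_g$ is interior. So assume that it is concentrated there.

Ask $\mathsf{hash}$ twice with the same uniform $s$, and let $\ell$ be the length of the common prefix of the answers. Ask for the $k$ shares at depth $\ell$ (if $\ell\ge1$), and use them in $\mathsf{open}(g,\ell,\cdot)$.

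Call the competing bids in these rounds $M_1,\dots,M_{k+3}$. With probability at least $2^{-k-3}/(k+2)$, only $M_2$ exceeds $x$, and $M_1$ is the smallest. All the labels then share the common prefix of the labels of $M_1$ and $M_2$. Distinct polynomials agree at fewer than $g$ points, so with conditional probability at least $1/2$, the number $\ell$ is the length of that prefix. In this case $\mathsf{open}$ succeeds.

If $\ell=g$, it returns $M_{k+3}\le x$, which is almost surely interior. If $\ell<g$, it returns a node that contains $M_{k+3}$ and misses $M_1$ or $M_2$. Almost surely this node has an interior endpoint. Output a random one of the at most four candidates found.

*Lower bound.* Let $n=\lceil(4T)^{1/k}\rceil$ and let $g>T+k$ be large. Draw $n$ independent uniform strings $p^1,\dots,p^n$, and choose two points $m_i<m_i'$ in the leaf of $p^i$. For each $i$, let $(V,M)$ equal $(1,m_i)$ with probability $\rho/n$ and $(0,m_i')$ with probability $(1-\rho)/n$.

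Except with probability $gkn^2/q$, each *column* $(p_\ell^i(j))_{i\le n}$, for $\ell\le g$ and $j\le k$, has distinct entries. Assume this holds. Then the smallest $m_i$ earns at least $\rho^2/n$, while bids outside the $n$ leaves earn at most $0$.

Call round $t$ *lucky* if $B_t$ lies in the depth-$t$ node of some $p^i$, or if $B_t$ is a successful $\mathsf{open}(g,\ell,c)$ with $\ell\ge t$. A bid in one of the $n$ leaves is lucky. So it suffices to show that with probability at least $1/2$, the columns have distinct entries and no round is lucky.

Consider a simulator that is given the unordered entries of every column at the start. After bid $B_t$ is posted, it is given $p_t^1,\dots,p_t^n$. If $B_t$ is $\mathsf{hash}(g,s)$, it is also given all the values $p_\ell^i(s)$. It answers $\mathsf{share}$ with a uniform entry of the column, and answers $\mathsf{open}$ at depths $\ell\ge t$ with $\bot$. For any other bid that is not lucky, it draws the index $i$ and the valuation itself, and its data determine the feedback. The simulated and real runs can therefore be coupled to agree until the first lucky round.

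The values of a uniform polynomial of degree less than $g$ at any $g$ points are independent and uniform. Condition on everything the simulator knows before round $t$. For each $\ell\ge t$, the $k$ columns at depth $\ell$ are still in independent uniform orders. So a proposed key matches that of a freshly sampled string with probability at most $n^{-k}$. Moreover, each $p_t^i$ is still uniform at some unqueried point, so $B_t$ lies in one of the $n$ depth-$t$ nodes with probability at most $n/q$.

The total probability of failure is at most
$$\frac{T}{n^k}+\frac{Tn}{q}+\frac{gkn^2}{q},$$
which is below $1/2$ for large $g$. Hence $R_T\ge\rho^2T/(2n)$. ∎

## 6 Conclusion

In i.i.d. environments with competing bids bounded away from $0$ and $1$, a regular disclosure rule produces one of four regret rates, and three graph parameters identify which. The gap between $T^{2/3}$ and $T$ holds for all rules and disappears for arbitrary signals.

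Several questions remain. We do not know which exponents in $[1/2,2/3]$ irregular rules can attain. We have not classified rules whose parameters become infinite only at the prices $0$ or $1$. Finally, it would be interesting to find similar parameters for markets with several hidden thresholds, such as bilateral trade and multi-unit auctions.
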